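# A density theorem for operator sampling with prescribed pulses and receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of operators with compact spreading support $S$ when the probing signal must be built from prescribed pulses and only a prescribed part of the response is observed. The pulses form a Riesz sequence with polynomial time-frequency decay and lower density $v$. The receiver has lower density $u$, and may be an exponentially localized Riesz sequence or a time gate made of cubes of a grid. We prove that if $|S|<u+v-1$, then an open and dense set of bounded weight sequences gives stable identification. This holds in every dimension, whatever the shape of $S$ and the placement of the pulses and measurements. The bound $u+v-1$ cannot be raised in general. For an unconstrained probe, $u>|S|$ is sufficient and $u\ge |S|$ is necessary for each such receiver.

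The proof rests on the fact that a nonzero bandlimited operator has almost full rank, with subexponentially small singular values, on large regions of phase space. This fact also yields a Logvinenko–Sereda theorem for operators: a Bessel sequence of inputs stably determines the operators with a given compact spreading support of positive measure exactly when the sequence is thick in phase space.

## I. Introduction

In this paper we ask which parts of signal space can be used to measure a time-varying channel. An operator whose spreading function is supported in a compact set $S$ with $|S|<1$ can be recovered from its response to a weighted delta train. Pfander and Walnut [1, Section II-E] showed that the deltas can be bunched so that the response occupies a fraction of the time axis close to $|S|$. The remaining time is then free for other uses.

In that result the construction dictates both the probe and the observed portion of the response. In a communication system, the pulse shapes, pilot positions and observation times are usually fixed beforehand. We show that, under localization assumptions, a condition on their densities alone guarantees identification.

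### A. Bandlimited operators and their identification

Put $n=2d$ and $Q_R=[-R/2,R/2]^n$. For $z=(x,\xi)\in\mathbb R^n$ let $\pi(z)f(t)=e^{2\pi i\xi\cdot t}f(t-x)$. An operator
$$H=\int\eta_H(w)\,\pi(w)\,dw$$
is *bandlimited* if its spreading function $\eta_H$ is a compactly supported distribution. For compact $S\subset\mathbb R^n$, the operator Paley–Wiener space $OPW^2(S)$ consists of the operators with $\eta_H\in L^2(S)$. Its norm is $\|H\|_{HS}=\|\eta_H\|_2$.

Let $\varphi(t)=2^{d/4}e^{-\pi|t|^2}$, $\varphi_z=\pi(z)\varphi$ and $Vf(z)=\langle f,\varphi_z\rangle$. The map $V$ is an isometry from $L^2(\mathbb R^d)$ into $L^2(\mathbb R^n)$. Our probes belong to the Banach space $M^\infty$ of tempered distributions with $\|g\|_{M^\infty}=\sup|Vg|<\infty$; see [2]. This space contains the delta trains with bounded weights on a lattice. We write $P_U$ for the orthogonal projection onto a closed subspace $U$.

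**Definition I.1.** A signal $g\in M^\infty$ *identifies $OPW^2(S)$ through* $U\subseteq L^2(\mathbb R^d)$ if there are $A,B>0$ with
$$A\|H\|_{HS}\le\|P_UHg\|_2\le B\|H\|_{HS},\qquad H\in OPW^2(S).$$

The upper bound always holds, by (5) below. The case $U=L^2(\mathbb R^d)$ is the usual notion of identification.

### B. Pulse systems and receivers

The lower densities of a discrete set $\Lambda\subset\mathbb R^n$ and of a measurable set $E\subseteq\mathbb R^d$ are
$$D^-(\Lambda)=\liminf_{R\to\infty}\inf_z\frac{\#(\Lambda\cap(z+Q_R))}{R^n},\qquad D^-(E)=\liminf_{R\to\infty}\inf_x\frac{|E\cap(x+[0,R]^d)|}{R^d}.$$
We call $E$ a *grid set* if, for some $h>0$, it is a union of cubes $hk+[0,h]^d$ with $k\in\mathbb Z^d$. No periodicity is assumed.

**Definition I.2.** A *pulse system* is a Riesz sequence $(p_\lambda)_{\lambda\in\Lambda}$ in $L^2(\mathbb R^d)$, where $\Lambda\subset\mathbb R^n$ has a bounded number of points in each unit cube, such that
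$$|Vp_\lambda(z)|\le C(1+|z-\lambda|)^{-s}$$
for some $s>n$ and $C>0$. It is *exponentially localized* if the right side can be replaced by $Ce^{-a|z-\lambda|}$ for some $a>0$.

**Definition I.3.** The *receiver density* $D(U)$ of a closed subspace $U$ is the supremum of the numbers $u\ge0$ with the following property. There is $\kappa>0$ such that, for all sufficiently large $R$ and all $z\in\mathbb R^n$, the space $U$ has a subspace $U_{z,R}$ of dimension at least $uR^n$ whose unit vectors $q$ satisfy
$$|Vq(z+w)|\le e^{-\kappa R}(1+|w|)^{-2n-1},\qquad w\notin Q_R.\tag{1}$$

The next lemma gives the two main examples.

**Lemma I.4.**
(a) If $U$ is the closed span of an exponentially localized pulse system $(q_\mu)_{\mu\in\mathrm M}$, then $D(U)\ge D^-(\mathrm M)$.

(b) If $E$ is a grid set, then $D(L^2(E))\ge D^-(E)$.

In case (a), $\|P_Uf\|^2$ is comparable to $\sum_\mu|\langle f,q_\mu\rangle|^2$, so the receiver is a bank of matched filters. In case (b) it records the response on $E$.

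### C. Relation to other work

The area criterion goes back to Kailath [3] and Bello [4]. It was proved by Kozek and Pfander [5] and by Pfander and Walnut [6], and developed further in [1], [7]. Hong and Pfander [8] considered irregular delta trains, and Krahmer and Pfander [9] obtained local recovery from truncated and smoothed ones. Unknown supports are treated in [1] and by Heckel and Bölcskei [10]. In these results the probe is designed for the problem.

The density criteria in [11], [12] concern the index set of the operator class, whereas ours concern the transmitter and the receiver. In finite dimensions, random probes give well-conditioned recovery when the number of unknowns is smaller than the dimension by logarithmic factors [13], [14].

For functions, Landau's density condition [15] is necessary for sampling but not sufficient. For example, $\mathbb Z$ is not a set of sampling for the spectrum $[0,\varepsilon]\cup[1,1+\varepsilon]$. For operators, we show that the choice of the probe removes all obstructions of this kind.

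Theorem II.5 is an operator analogue of the theorem of Logvinenko and Sereda [16]. Theorem II.7 is related to the Benedicks theorem of Narayanan and Ratnakumar [17], which rules out nonzero bandlimited operators of finite rank. It is also related to Qin's recent work on zero divisors for twisted convolution [18]. Neither result is used here.

Several devices in the proofs are borrowed. Moving to a complex phase and returning by subharmonicity is due, in the theory of Lyapunov exponents, to Herman [19] and to Sorets and Spencer [20]. The selection of good cubes follows Kovrijkine [21], and the trace counts follow Landau [15]. The combination of nets with small-ball estimates is standard for random matrices.

## II. Main results

### A. A sufficient density condition

**Theorem II.1.** Let $(p_\lambda)_{\lambda\in\Lambda}$ be a pulse system, let $U\subseteq L^2(\mathbb R^d)$ be a closed subspace, and let $g_0\in M^\infty$. Suppose that $S\subset\mathbb R^{2d}$ is compact and
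$$|S|<D^-(\Lambda)+D(U)-1.\tag{2}$$
Then the sequences $c\in\ell^\infty(\Lambda)$ for which
$$g_c=g_0+\sum_{\lambda\in\Lambda}c_\lambda p_\lambda$$
identifies $OPW^2(S)$ through $U$ form an open and dense set. A residual set of sequences works simultaneously for all compact $S$ satisfying (2), with bounds depending on $S$.

**Corollary II.2.** Let $S\subset\mathbb R^{2d}$ be compact.

(a) If a pulse system has $D^-(\Lambda)>|S|$, then $\sum c_\lambda p_\lambda$ identifies $OPW^2(S)$ through $L^2(\mathbb R^d)$ for an open and dense set of $c\in\ell^\infty(\Lambda)$.

(b) If $D(U)>|S|$, then the signals that identify $OPW^2(S)$ through $U$ are open and dense in $M^\infty$.

(c) If $E,E'$ are grid sets with $D^-(E)+D^-(E')>1+|S|$, then some $g\in M^\infty$ supported in $E'$ identifies $OPW^2(S)$ through $L^2(E)$.

(d) Let $d=1$, and let $\Lambda,\mathrm M\subset\mathbb R^2$ be uniformly discrete sets with
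$$\min\{D^-(\Lambda),1\}+\min\{D^-(\mathrm M),1\}>1+|S|.$$
Then, for an open and dense set of $c\in\ell^\infty(\Lambda)$, the signal $g=\sum c_\lambda\varphi_\lambda$ satisfies
$$\sum_{\mu\in\mathrm M}|V(Hg)(\mu)|^2\asymp\|H\|_{HS}^2,\qquad H\in OPW^2(S).$$

### B. Necessary conditions

**Theorem II.3.** Let $S\subset\mathbb R^{2d}$ be compact.

(a) If some $g\in M^\infty$ identifies $OPW^2(S)$ through the closed span of a pulse system $(q_\mu)_{\mu\in\mathrm M}$, then $D^-(\mathrm M)\ge|S|$.

(b) If some $g\in M^\infty$ identifies $OPW^2(S)$ through $L^2(E)$ for a grid set $E$, then $D^-(E)\ge|S|$.

(c) Let $u,v\in(0,1]$ be rational with $|S|>\max\{u+v-1,0\}$. There are grid sets $E,E'$ of densities $u,v$ such that no $g\in M^\infty$ supported in $E'$ identifies $OPW^2(S)$ through $L^2(E)$.

**Remark II.4.** (1) When the probe is unconstrained, $|S|$ is therefore the critical density for each individual receiver in Lemma I.4.

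(2) Condition (2) is sharp over all transmitters and receivers of the given densities. A well-matched pair may succeed with less.

(3) The signal $g_0$ is arbitrary. Any known signal in $M^\infty$ thus becomes an identifier after an arbitrarily small change along the prescribed pulses.

(4) For a receiver as in Lemma I.4(a), identification means that the functionals $H\mapsto\langle Hg,q_\mu\rangle$ form a frame for $OPW^2(S)$. A dual frame $(H_\mu)$ gives the reconstruction formula $H=\sum_\mu\langle Hg,q_\mu\rangle H_\mu$.

### C. Operators with large spreading support

If several inputs can be applied to the same operator, then neither a bound on $|S|$ nor any localization is needed.

**Theorem II.5.** Let $(f_j)$ be a Bessel sequence in $L^2(\mathbb R^d)$, and let $S$ be compact with $|S|>0$. The following are equivalent.

(i) There is $A>0$ such that $\sum_j\|Hf_j\|_2^2\ge A\|H\|_{HS}^2$ for all $H\in OPW^2(S)$.

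(ii) The sequence is *thick*: for some $R>0$,
$$\inf_{z\in\mathbb R^n}\int_{z+Q_R}\sum_j|Vf_j(w)|^2\,dw>0.$$

**Remark II.6.** Condition (ii) does not involve $S$. It holds for every Gabor Bessel sequence with a nonzero window on a lattice, however sparse the lattice is. For an orthonormal basis of $L^2(E)$, it reduces to the classical condition $D^-(E)>0$.

### D. The local rank of a bandlimited operator

Theorems II.1 and II.5 both follow from a uniform version of the next result.

**Theorem II.7.** Let $H\ne0$ be bandlimited and let $\delta>0$. For all sufficiently large $R$ there is a subspace $Z\subset\operatorname{span}\{\varphi_z:z\in Q_R\}$ with
$$\dim Z\ge(1-\delta)R^n,\qquad \|Hf\|_2\ge e^{-\delta R}\|f\|_2\quad(f\in Z).$$
In particular:

(a) If $H$ is Hilbert–Schmidt, its singular values satisfy $s_m(H)\ge\exp(-o(m^{1/n}))$.

(b) If $H$ is bounded and $(f_j)$ is an orthonormal basis of its kernel, then $\int_{Q_R}\sum_j|Vf_j|^2=o(R^n)$.

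## III. Proofs of Theorems

Constants $C$ may change from line to line, and $o(\cdot)$ refers to $R\to\infty$.

We use the following theorem of Seip and Wallstén [22]. If $d=1$ and $\Gamma\subset\mathbb R^2$ is uniformly discrete with upper Beurling density less than one, then $(\varphi_\lambda)_{\lambda\in\Gamma}$ is a Riesz sequence. By taking tensor products, the same holds for $\Gamma=\alpha\mathbb Z^n$ with $\alpha>1$ in every dimension.

### A. Preliminaries

Let $J(x,\xi)=(\xi,-x)$. The Berezin symbol $F_H(z)=\langle H\varphi_z,\varphi_z\rangle$ of a bandlimited operator extends to the entire function
$$F_H(\zeta)=\int\eta_H(w)\,\langle\pi(w)\varphi,\varphi\rangle\,e^{2\pi i\,Jw\cdot\zeta}\,dw,\qquad\zeta\in\mathbb C^n.$$
Here $|\langle\pi(w)\varphi,\varphi\rangle|=e^{-\pi|w|^2/2}$. If $\operatorname{supp}\eta_H\subseteq S$, then $F_H$ has spectrum in $JS$. On $OPW^2(S)$ we have $\|F_H\|_{L^2(\mathbb R^n)}\asymp\|H\|_{HS}$. The operator $\pi(z)^*H\pi(z)$ has symbol $F_H(\cdot+z)$, and $F_{H^*}=\overline{F_H}$ on $\mathbb R^n$.

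Evaluating a Gaussian integral for $H=\pi(w)$, and then integrating against $\eta_H$, gives
$$\langle H\varphi_z,\varphi_{z'}\rangle=\langle\varphi_z,\varphi_{z'}\rangle\,F_H(\zeta(z,z')),\qquad \zeta(z,z')=\tfrac12\big(z+z'+iJ(z-z')\big).\tag{3}$$

Write $F_H=F_H*\psi$, where $\widehat\psi\in C_c^\infty$ equals one near $JS$. For every $l$ we have $|\psi(\zeta)|\le C_l(1+|\operatorname{Re}\zeta|)^{-l}e^{C|\operatorname{Im}\zeta|}$. With (3), this gives
$$|\langle H\varphi_z,\varphi_{z'}\rangle|\le C_l\,e^{-|z-z'|^2}\int|F_H(y)|(1+|z'-y|)^{-l}\,dy.\tag{4}$$
Since $V(Hg)(z')=\int Vg(z)\langle H\varphi_z,\varphi_{z'}\rangle\,dz$, it follows that
$$|V(Hg)|\le C_l\|g\|_{M^\infty}\,|F_H|*(1+|\cdot|)^{-l},\qquad \|Hg\|_2\le C\|g\|_{M^\infty}\|H\|_{HS}.\tag{5}$$

Call a subspace $X$ *$\theta$-concentrated* on a cube $Q$ if $\|Vf\|_{L^2(Q^c)}\le\theta\|f\|$ for all $f\in X$. The operator $T_Q=V^*\chi_QV$ satisfies $0\le T_Q\le I$ and has trace $|Q|$. For $\theta<1$, a $\theta$-concentrated subspace therefore satisfies
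$$\dim X\le|Q|/(1-\theta^2).\tag{6}$$

**Lemma III.1.** Let $X,Y$ be $\theta$-concentrated on $Q$, with $\theta<1/2$. Then $\|P_Yf\|\ge\|f\|/2$ on a subspace of $X$ of dimension at least
$$\dim X+\dim Y-|Q|/(1-4\theta^2).$$

*Proof.* Let $X_0$ be spanned by the singular vectors of $P_Y|_X$ with singular value less than $1/2$. For $f\in X_0$ and $f'\in Y$,
$$\|f+f'\|^2\ge\tfrac12(\|f\|^2+\|f'\|^2)\ge\tfrac14(\|f\|+\|f'\|)^2.$$
So the sum $X_0+Y$ is direct and $2\theta$-concentrated. Apply (6) to it, and take the subspace $X\ominus X_0$. ∎

Let $\mathcal N=\mathcal N(S,A,k)$ be the class of operators with $\operatorname{supp}\eta_H\subseteq S$ and
$$\max_{Q_1}|F_H|=1,\qquad|F_H(z)|\le A(1+|z|)^k\quad(z\in\mathbb R^n).$$
Every nonzero bandlimited operator has a multiple in such a class. Uniformly on $\mathcal N$ we have
$$|F_H(\zeta)|\le C(1+|\zeta|)^ke^{C|\operatorname{Im}\zeta|},\qquad|\langle H\varphi_z,\varphi_{z'}\rangle|\le C(1+|z'|)^ke^{-|z-z'|^2}.\tag{7}$$

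**Lemma III.2.** There is $A=A(n)$ with the following property. For $H\in OPW^2(S)$ and $z\in\mathbb Z^n$, put $m_z=\max_{z+Q_1}|F_H|$. Call $z$ *good* if $m_z>0$ and $m_z^{-1}\pi(z)^*H\pi(z)\in\mathcal N(S,A,n)$. Then
$$\sum_{z\text{ good}}m_z^2\ge\tfrac12\|F_H\|_2^2.$$

*Proof.* The sum $\sum m_z^2$ is at least $\|F_H\|_2^2$, and it is finite because $F_H=F_H*\psi$. Let $A_0=\sum_{w\in\mathbb Z^n}(1+|w|)^{-n-1}$. The points $z$ with
$$\sum_w m_{z+w}^2(1+|w|)^{-n-1}>2A_0m_z^2$$
contribute at most half of $\sum m_z^2$, as one sees by summing this inequality over them. At every other point, $m_{z+w}\le\sqrt{2A_0}\,(1+|w|)^nm_z$ for all $w$. ∎

### B. Proof of Theorem II.7

Fix a class $\mathcal N$ and write $F=F_H$. All constants in this subsection are uniform in $H\in\mathcal N$. Call $R$ an *$\varepsilon$-admissible scale* for $H$ if
$$\int_{Q_R}\log^-|F|\le\varepsilon R^{n+1}.$$

**Lemma III.3.** Let $\varepsilon>0$. For a fixed $H\in\mathcal N$, all large $R$ are $\varepsilon$-admissible. There is also $j_0=j_0(\varepsilon,\mathcal N)$ such that, for every $H\in\mathcal N$ and $R_1\ge1$, one of the scales $2^jR_1$, $0\le j\le j_0$, is $\varepsilon$-admissible.

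*Proof.* Choose $z_0\in Q_1$ with $|F(z_0)|=1$. For a real unit vector $e$, put $f(\tau)=F(z_0+\tau e)$. By (7), these functions form a normal family, and no limit vanishes identically. Hence $\max_{|\tau-2i|\le1}|f|$ is bounded below.

The Poisson inequality in the upper half-plane, together with (7), now gives
$$\int_{\mathbb R}\log^-|f(t)|\,(1+t^2)^{-1}dt\le C.$$
Integrating over $e$, we obtain
$$\int_{\mathbb R^n}\log^-|F(z)|\,(1+|z|)^{-n-1}\,dz\le C.$$
The first assertion follows by dominated convergence. The same bound gives
$$\sum_{j\ge0}(2^jR_1)^{-n-1}\int_{Q_{2^jR_1}}\log^-|F|\le C,$$
and this proves the second. ∎

Let $B(\zeta,r)$ denote a ball in $\mathbb C^n$. Given $K\ge1$ and $1\le\ell\le R$, call $\zeta$ *regular* if $F$ has no zero in $B(\zeta,\ell)$ and
$$|F(\zeta+h)|\le e^{K|h|}|F(\zeta)|\qquad\text{for all }|h|\le nR.\tag{8}$$
At a regular point, apply the Borel–Carathéodory inequality to $\log(F(\zeta+h)/F(\zeta))$ on complex lines. It gives
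$$F(\zeta+h)=F(\zeta)\exp\big(p\cdot h+O(K|h|^2/\ell)\big),\qquad|h|\le\ell/2,\tag{9}$$
for some $p\in\mathbb C^n$ with $|p|\le2K$.

**Lemma III.4.** The points of $B(0,nR)$ that are not regular have measure at most
$$C\,(K^{-1}+\ell^{2n}R^{-1})\,R^{2n}.$$

*Proof.* Put $\phi=\log|F|$. The subharmonic functions $R^{-1}\phi(R\,\cdot)$ are locally bounded above, uniformly, and each vanishes at a point of $Q_1$. They are therefore bounded in $L^1_{\rm loc}$. By the Riesz decomposition, their Laplacians have locally bounded mass and their gradients are bounded in $L^1_{\rm loc}$. Rescaling gives, on $B=B(0,5nR)$,
$$\Delta\phi(B)\le CR^{2n-1},\qquad\int_B|\nabla\phi|\le CR^{2n}.$$

By Lelong's lower bound [23], $\Delta\phi$ has mass at least a dimensional constant on the unit ball around any zero of $F$. By Fubini's theorem, the points of $B(0,nR)$ within distance $\ell$ of a zero have measure at most $C\ell^{2n}R^{2n-1}$.

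Now let $F(\zeta)\ne0$ and $0<|h|\le nR$. The sub-mean-value inequality on $B(\zeta+h,|h|)$, followed by the Poincaré inequality on dyadic balls centered at $\zeta$, gives
$$\phi(\zeta+h)-\phi(\zeta)\le\frac{C}{|h|^{2n}}\int_{B(\zeta,2|h|)}|\phi-\phi(\zeta)|\le C|h|\,\mathcal M(\chi_B|\nabla\phi|)(\zeta).$$
Here $\mathcal M$ is the Hardy–Littlewood maximal operator. Its weak $(1,1)$ bound shows that (8) fails on a set of measure at most $CR^{2n}/K$. ∎

**Proposition III.5.** For every $\delta>0$ there are $\varepsilon>0$, $\alpha>1$ and $R_0$ with the following property. Let $H\in\mathcal N$, and let $R\ge R_0$ be $\varepsilon$-admissible for $H$. Then there are a set $\Gamma\subset Q_R$, contained in a translate of $\alpha\mathbb Z^n$, and a subspace $Z\subseteq\operatorname{span}\{\varphi_\lambda:\lambda\in\Gamma\}$ such that
$$\dim Z\ge(1-\delta)R^n,\qquad\|Hf\|\ge e^{-\delta R}\|f\|\quad(f\in Z),$$
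and $HZ$ is $R^{-1}$-concentrated on $Q_R$.

*Proof.* It suffices to take $\delta$ small and to obtain the dimension $(1-C\delta)R^n$. Put $\alpha=1+\delta$. We choose $\varepsilon,K,L,\ell,R_0$ in this order. The constants $C$ below depend only on $\mathcal N$.

Pack $Q_{(1-2\delta)R}$ with cubes of side $L$, called blocks. In each block, retain the points of $\alpha\mathbb Z^n$ lying in the concentric cube of side $(1-\delta)L$. Retained points from different blocks are at least $\delta L$ apart.

*Step 1: a complex translation.* Choose a block center $b$ and a point $\omega\in B(0,\varepsilon R)$ independently and uniformly. By Lemma III.4, the probability that $b+\omega$ is not regular is at most $C\varepsilon^{-2n}(K^{-1}+\ell^{2n}/R)$. This is at most $\delta$ if $K$ is large in terms of $\varepsilon,\delta$ and $R$ is large.

For large $R$, (7) gives $\phi=\log|F|\le C_0\varepsilon R$ within distance $3\varepsilon R$ of $Q_R$. If $z$ lies in the block of $b$, then $B(b,\varepsilon R)\subset B(z,2\varepsilon R)$. By subharmonicity, the mean of $C_0\varepsilon R-\phi$ over $B(b,\varepsilon R)$ is at most
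$$4^n\big(C_0\varepsilon R+\log^-|F(z)|\big).$$
Average over $z$ and over the blocks, and use admissibility. Markov's inequality then shows that
$$|F(b+\omega)|\ge e^{-C\varepsilon R/\delta}\tag{10}$$
with probability at least $1-\delta$.

Hence there is $\omega_0\in B(0,\varepsilon R)$ such that, for a fraction at least $1-2\delta$ of the blocks, $b+\omega_0$ is regular and satisfies (10). Let $\Gamma_0$ consist of the retained points of these blocks. For large $L$ and $R$, we have $m=\#\Gamma_0\ge(1-C\delta)R^n$. Define the entire matrix function
$$G(\omega)=\Big[\langle\varphi_\lambda,\varphi_\mu\rangle\,F(\omega+\zeta(\lambda,\mu))\Big]_{\mu,\lambda\in\Gamma_0}.$$

*Step 2: block diagonal dominance.* Divide each row $\mu$ of $G(\omega_0)$ by $F(b+\omega_0)$, where $b$ is the center of the block of $\mu$. We have $\zeta(\lambda,\mu)=b+h$ with
$$h=\zeta(\lambda-b,0)+\zeta(0,\mu-b),\qquad|h|\le\min\{nR,\;nL+|\lambda-\mu|\}.$$
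By (8) and Schur's test, the entries joining different blocks form a matrix of norm at most
$$e^{KnL}\sum_{w\in\alpha\mathbb Z^n,\ |w|\ge\delta L}e^{K|w|-\pi|w|^2/2}.\tag{11}$$

By (9), each diagonal block has the form $D_1G_0D_2+\mathcal E$. Here $G_0$ is the Gram matrix of the Gaussians in the block. The matrices $D_1,D_2$ are diagonal, with entries of modulus between $e^{-KnL}$ and $e^{KnL}$. For fixed $K,L$, the norm of $\mathcal E$ tends to zero uniformly as $\ell\to\infty$.

Let $a_\alpha>0$ be the lower Riesz bound of the Gaussians on $\alpha\mathbb Z^n$. The least singular value of $D_1G_0D_2$ is at least $s_0=a_\alpha e^{-2KnL}$. Since (11) has Gaussian decay in $L$, we can choose $L$ so that it is less than $s_0/4$. Then choose $\ell$ so that $\|\mathcal E\|<s_0/4$.

The normalized matrix now has least singular value at least $s_0/2$. With (10), we get for large $R$
$$\log|\det G(\omega_0)|\ge-C\varepsilon Rm/\delta.\tag{12}$$

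*Step 3: return to a real translation.* By (7) and Schur's test, $\|G(\omega)\|\le e^{C\varepsilon R}$ for $|\omega|\le3\varepsilon R$. Consider the subharmonic function
$$\tau\mapsto\log|\det G(\operatorname{Re}\omega_0+\tau\operatorname{Im}\omega_0)|$$
on the upper half of the disc $|\tau|\le2$. It is at most $C\varepsilon Rm$, and (12) bounds it below at $\tau=i$. The harmonic measure of $[-2,2]$ at $i$ is a positive absolute constant. So there is a real $y$ with $|y|\le3\varepsilon R$ and
$$\log|\det G(y)|\ge-C\varepsilon Rm/\delta.$$

If more than $\delta m$ singular values of $G(y)$ were below $e^{-\delta R/2}$, we would have
$$\log|\det G(y)|\le(C\varepsilon-\delta^2/2)Rm.$$
This is impossible when $\varepsilon$ is a sufficiently small multiple of $\delta^3$, and we fix $\varepsilon$ in that way.

Put $\Gamma=\Gamma_0+y$, so that $\Gamma\subset Q_{(1-\delta)R}$. By (3), $G(y)$ differs from $[\langle H\varphi_\lambda,\varphi_\mu\rangle]_{\mu,\lambda\in\Gamma}$ only by diagonal unitary factors. Let $Z$ consist of the functions $\sum a_\lambda\varphi_\lambda$, where $a$ lies in the span of the right singular vectors of the latter matrix with singular value at least $e^{-\delta R/2}$. Then $\dim Z\ge(1-\delta)m$. Using the Bessel bound of the Gaussians twice, we obtain
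$$\|Hf\|\ge C^{-1}e^{-\delta R/2}\|f\|\ge e^{-\delta R}\|f\|,\qquad f\in Z.$$

Finally, $\Gamma$ has distance at least $\delta R/2$ from $Q_R^c$. By (7) and the lower Riesz bound, for large $R$ and $f\in Z$,
$$\|V(Hf)\|_{L^2(Q_R^c)}\le e^{-\delta^2R^2/8}\|f\|\le R^{-1}\|Hf\|.$$
This completes the proof. ∎

*Proof of Theorem II.7.* The main assertion follows from Proposition III.5 and Lemma III.3. The normalizing constant is absorbed by starting with a smaller $\delta$. Part (a) then follows from the min-max principle.

For (b), apply the proposition to a multiple of $H^*$ and put $Y=H^*Z$. For large $R$,
$$\operatorname{tr}\big((I-P_Y)T_{Q_R}\big)\le R^n-(1-R^{-2})(1-\delta)R^n\le2\delta R^n.\tag{13}$$
The kernel of $H$ is orthogonal to $Y$, and $\delta$ is arbitrary. ∎

### C. Proof of Theorem II.5

Let $P=\sum_j\langle\cdot,f_j\rangle f_j$, which is a bounded positive operator.

(ii)⟹(i). There is $\gamma>0$ such that $\operatorname{tr}(PT_Q)\ge\gamma|Q|$ for all sufficiently large cubes $Q$. Put $\delta=\gamma/(8\|P\|)$.

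Let $H\in OPW^2(S)$, and let $z$ be good in the sense of Lemma III.2. Apply Lemma III.3 and Proposition III.5 to $m_z^{-1}\pi(z)^*H^*\pi(z)\in\mathcal N(-S,A,n)$, and translate back. We obtain a scale $R$, taken from a fixed finite set of large scales, and a subspace $Z_z$ on which $\|H^*f\|\ge m_ze^{-\delta R}\|f\|$. The space $Y=H^*Z_z$ satisfies (13) for the cube $Q=z+Q_R$. Thus
$$\gamma R^n\le\|P^{1/2}T_Q^{1/2}\|_{HS}^2\le2\operatorname{tr}(PP_Y)+4\delta\|P\|R^n,$$
and so $\operatorname{tr}(PP_Y)\ge\gamma R^n/4$.

Taking adjoints gives $\|P_{Z_z}Hf\|\ge m_ze^{-\delta R}\|P_Yf\|$ for all $f\in L^2$. Hence
$$\sum_j\|P_{Z_z}Hf_j\|^2\ge C^{-1}m_z^2.$$

Each $Z_z$ lies in the span of boundedly many Gaussians centered within a bounded distance of $z$, with a uniform lower Riesz bound. The union of these sets of centers, counted with multiplicity, has boundedly many points in each unit cube. Therefore $\sum_z\|P_{Z_z}f\|^2\le C\|f\|^2$. Summing over the good $z$ and using Lemma III.2 proves (i).

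(i)⟹(ii). If (ii) fails, there are points $z_k$ such that $P_k=\pi(z_k)^*P\pi(z_k)$ satisfies $\operatorname{tr}(P_kT_{Q_k})\to0$. Any weak cluster point of $(P_k)$ is positive and has vanishing Berezin symbol, so it is zero. For a fixed nonzero $H\in OPW^2(S)$, it follows that
$$\sum_j\|\pi(z_k)H\pi(z_k)^*f_j\|^2=\operatorname{tr}(P_kH^*H)\to0.$$
This contradicts (i). ∎

### D. Proof of Theorem II.1

From now on $\mathcal N=\mathcal N(S,A,n)$, with $A$ as in Lemma III.2. We first show that, to exponential accuracy, an operator in $\mathcal N$ has essentially $|S|R^n$ parameters near $Q_R$. Put
$$\Omega_R=\{\zeta\in\mathbb C^n:\operatorname{dist}(\zeta,Q_R)\le R^{2/3}\}.$$

**Lemma III.6.** For every $\delta>0$ there is $\kappa'>0$ with the following property. For large $R$, there is a space of functions on $\Omega_R$, of dimension at most $(|S|+\delta)R^n$, that approximates every $F_H$ with $H\in\mathcal N$ uniformly to within $e^{-\kappa'R}$.

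*Proof.* Since $S$ is compact, we can choose $\beta>0$ such that $(1+\beta)^n$ times the measure of the $2\beta$-neighborhood of $JS$ is less than $|S|+\delta$. Put $R'=(1+\beta)R$ and $\gamma(\zeta)=e^{-a\,\zeta\cdot\zeta/R}$, where $a>0$ satisfies $\beta^2/(2a)>2an$. Poisson summation for $F=F_H$ gives
$$\sum_{j\in\mathbb Z^n}(F\gamma)(\zeta+R'j)=R'^{-n}\sum_{\theta\in\mathbb Z^n/R'}\widehat{F\gamma}(\theta)\,e^{2\pi i\theta\cdot\zeta}.\tag{14}$$
Let $\zeta\in\Omega_R$, and divide (14) by $\gamma(\zeta)$.

For $j\ne0$ we have $|j\cdot\operatorname{Re}\zeta|\le|j|^2(R/2+R^{2/3})$, and hence
$$|\gamma(\zeta+R'j)/\gamma(\zeta)|\le e^{-a\beta R|j|^2/2}.$$
By (7), the left side becomes $F(\zeta)$ up to an error that is exponentially small in $R$.

The distributions $\widehat F$ are supported in $JS$ and are bounded in a fixed negative Sobolev space. Also $\widehat\gamma(\theta)=(\pi R/a)^{n/2}e^{-\pi^2R|\theta|^2/a}$. Consequently,
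$$|\widehat{F\gamma}(\theta)|\le R^Ce^{-Rt^2/a}\qquad\text{if }t=\operatorname{dist}(\theta,JS)\ge\beta.$$
We have $|\gamma(\zeta)|^{-1}\le e^{anR}$ and $|e^{2\pi i\theta\cdot\zeta}|\le e^{2\pi|\theta|R^{2/3}}$. By the choice of $a$, these frequencies also contribute an exponentially small error.

At most $(|S|+\delta)R^n$ frequencies remain. The corresponding functions $\gamma(\zeta)^{-1}e^{2\pi i\theta\cdot\zeta}$ span the required space. ∎

*Proof of Theorem II.1.* We have $\|g_c-g_{c'}\|_{M^\infty}\le C\|c-c'\|_\infty$, so openness follows from (5). Any given sequence can be absorbed into $g_0$. For density, it therefore suffices to find an identifying $c$ with $\|c\|_\infty\le r$, for each $r\in(0,1)$. Let the $c_\lambda$ be independent and uniformly distributed in the closed disc of radius $r$.

Choose positive $u<D(U)$ and $v<D^-(\Lambda)$ with $u+v-1>|S|$. Take $\kappa$ and $U_{z,R}$ from Definition I.3. Let $\delta>0$ be small, take $\kappa'$ from Lemma III.6, and put
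$$\tau=\tfrac13\min\{\kappa,\kappa',1\}.$$
Apply Proposition III.5 with $\delta\tau$ in place of $\delta$ to obtain $\varepsilon$, and take $j_0$ from Lemma III.3. For a large $R_1$, let
$$\mathcal R=\{2^jR_1:0\le j\le j_0\}.$$
Let $\mathcal N_R$ be the set of $H\in\mathcal N$ for which $R$ is $\varepsilon$-admissible. Then $\mathcal N=\bigcup_{R\in\mathcal R}\mathcal N_R$.

Steps 1–3 take place at the origin, and we write $\Pi_R=P_{U_{0,R}}$. By (1) and (7), the vector $\Pi_RHg$ is well defined for $H\in\mathcal N$ and $g\in M^\infty$. For a unit vector $q\in U_{0,R}$,
$$|\langle Hg,q\rangle|\le\iint|Vg(w)|\,|\langle H\varphi_w,\varphi_{w'}\rangle|\,|Vq(w')|\,dw\,dw',\tag{15}$$
and the region $w'\notin Q_R$ contributes at most $Ce^{-\kappa R}\|g\|_{M^\infty}$.

*Step 1: the rank between transmitter and receiver.* Fix $H\in\mathcal N_R$, and take $Z$ from Proposition III.5. Apply Lemma III.1 to $U_{0,R}$ and $HZ$. It gives a subspace $U'\subseteq U_{0,R}$ of dimension at least $(u-2\delta)R^n$ on which $\|P_{HZ}q\|\ge\|q\|/2$. Testing $H^*q$ against $Z$ shows that
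$$\|H^*q\|\ge\tfrac12e^{-\delta\tau R}\|q\|,\qquad q\in U'.\tag{16}$$

Let $Q'=Q_{(1+\delta)R}$. By (1) and (7),
$$\|V(H^*q)\|_{L^2(\mathbb R^n\setminus Q')}\le Ce^{-\kappa R}\|q\|.$$
Since $\delta\tau<\kappa$, (16) shows that $H^*U'$ is $o(1)$-concentrated on $Q'$.

By Schur's test and the lower Riesz bound, $X=\operatorname{span}\{p_\lambda:\lambda\in Q_R\}$ is also $o(1)$-concentrated on $Q'$. Its dimension $N$ satisfies $vR^n\le N\le CR^n$.

Apply Lemma III.1 to $H^*U'$ and $X$, and take adjoints. We find that the map
$$\mathbb C^N\to U_{0,R},\qquad(c_\lambda)_{\lambda\in Q_R}\mapsto\Pi_RH\sum_{\lambda\in Q_R}c_\lambda p_\lambda$$
has at least
$$m=\lceil(u+v-1-C_1\delta)R^n\rceil$$
singular values that are at least $C^{-1}e^{-\delta\tau R}$. Here $C_1$ depends only on $n$.

*Step 2: one operator.* Condition on the $c_\lambda$ with $\lambda\notin Q_R$. The inequality $\|\Pi_RHg_c\|\le3e^{-\tau R}$ confines an $m$-dimensional orthogonal projection of the remaining coefficient vector to a ball of radius $t=Ce^{-(1-\delta)\tau R}$. The complementary projection has norm at most $r\sqrt N$. The probability of the inequality is therefore at most
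$$\frac1{(\pi r^2)^N}\cdot\frac{(\pi t^2)^m}{m!}\cdot\frac{(\pi r^2N)^{N-m}}{(N-m)!}\le e^N(t/r)^{2m}.$$
For each $H\in\mathcal N_R$, this gives
$$\log\mathbb P\big(\|\Pi_RHg_c\|\le3e^{-\tau R}\big)\le-\big(2\tau(1-\delta)(u+v-1-C_1\delta)-o(1)\big)R^{n+1}.\tag{17}$$

*Step 3: all operators.* Choose a maximal subset of $\mathcal N_R$ whose symbols are $e^{-(1+\delta)\tau R}$-separated in the uniform norm on $\Omega_R$. The symbols are bounded there by $e^{o(R)}$, and $(1+\delta)\tau<\kappa'$. By Lemma III.6 and volume comparison, the logarithm of the size of this net is at most
$$\big(2\tau(1+\delta)(|S|+\delta)+o(1)\big)R^{n+1}.\tag{18}$$

Let $H'$ be a net point whose symbol is within $e^{-(1+\delta)\tau R}$ of $F_H$ on $\Omega_R$. Apply (15) to $H-H'$. If $w'\in Q_R$ and $|w-w'|\le R^{2/3}$, then $\zeta(w,w')\in\Omega_R$ and we use (3). Elsewhere we use (1) and (7). For all $\|c\|_\infty\le r$ and large $R$, we get
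$$\|\Pi_R(H-H')g_c\|\le CR^{n/2}e^{-(1+\delta)\tau R}+Ce^{-\kappa R}\le e^{-\tau R}.$$

We take $\delta$ so small that
$$(1+\delta)(|S|+\delta)<(1-\delta)(u+v-1-C_1\delta).$$
Put $\rho=e^{R_1^2}$. Let $c'$ be obtained from $c$ by setting $c_\lambda=0$ for $|\lambda|>\rho$, and define the event
$$\mathcal B_0=\Big\{\text{some }H\in\mathcal N\text{ satisfies }\max_{R\in\mathcal R}e^{\tau R}\|\Pi_RHg_{c'}\|<2\Big\}.$$
Estimate (17) holds for any fixed values of the coefficients outside $Q_R$, so it applies to $c'$. A union bound using (17) and (18) gives
$$\mathbb P(\mathcal B_0)\le e^{-aR_1^{n+1}}\tag{19}$$
for large $R_1$, with $a>0$ independent of $R_1$.

The truncation has little effect. The function $V(g_c-g_{c'})$ is bounded, and its modulus is at most $C\rho^{n-s}$ on $|w|\le\rho/2$. By (15), for large $R_1$,
$$\|\Pi_RH(g_c-g_{c'})\|\le e^{-\tau R},\qquad H\in\mathcal N,\ R\in\mathcal R.\tag{20}$$

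*Step 4: all locations.* For $z\in\mathbb Z^n$, define $\mathcal B_z$ in the same way from $\pi(z)^*g_0$, $\pi(z)^*p_\lambda$ and $\pi(z)^*U_{z,R}$. These objects satisfy the same hypotheses with the same constants. Thus (19) and (20) hold uniformly in $z$.

The event $\mathcal B_z$ depends only on the $c_\lambda$ with $|\lambda-z|\le\rho$. It is therefore independent of the family of all other events except at most $D=Ce^{nR_1^2}$ of them.

The Lovász local lemma [24] states that finitely many events of probability at most $p$, with dependency degree at most $D$, can be avoided simultaneously if $ep(D+1)\le1$. Since $n+1\ge3$, this condition follows from (19) for large $R_1$. Fix such an $R_1$.

Each $\mathcal B_z$ is open in the compact product of the discs. Hence some sequence $c$ avoids all the events $\mathcal B_z$.

*Step 5: summation.* Fix this $c$ and let $H\in OPW^2(S)$. At every good point $z$ of Lemma III.2, avoidance of $\mathcal B_z$ and (20) give
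$$\sum_{R\in\mathcal R}e^{2\tau R}\|P_{U_{z,R}}Hg_c\|^2\ge m_z^2.\tag{21}$$
By (1), unit vectors $q\in U_{z,R}$ and $q'\in U_{z',R}$ satisfy
$$|\langle q,q'\rangle|\le C_R(1+|z-z'|)^{-2n-1}.$$
Schur's test gives $\sum_z\|P_{U_{z,R}}f\|^2\le C_R\|P_Uf\|^2$. Summing (21) over the good points, we obtain
$$\|F_H\|_2^2\le C\|P_UHg_c\|^2.$$
This proves density.

Finally, every compact set satisfying (2) lies in a finite union of closed rational cubes that also satisfies (2). There are countably many such unions, so the last assertion follows from Baire's theorem. ∎

### E. Proof of Lemma I.4 and Corollary II.2

*Proof of Lemma I.4.* For (a), let $U_{z,R}$ be the span of the $q_\mu$ with $\mu\in z+Q_{(1-\delta)R}$. If $w\notin Q_R$, then $|z+w-\mu|\ge\delta|w|_\infty$ for all these $\mu$. Exponential localization and the lower Riesz bound give (1). Now let $\delta\to0$.

For (b), we use cutoff functions of Ehrenpreis type, which depend on $R$. Let $h$ be the side of the grid and put $N=\lfloor\delta^2hR/12\rfloor$. For a grid cube $I$, take the indicator of the concentric cube of side $(1-\delta/2)h$. Convolve it $N$ times with the normalized indicator of the centered cube of side $\delta h/(2N)$.

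The resulting function $\psi_I$ is supported in $I$ and equals one on the concentric cube of side $h'=(1-\delta)h$. It satisfies
$$|\widehat{\psi_I}(\theta)|\le h^d\,3^{-N}\Big(\frac{\delta R}{4|\theta|_\infty}\Big)^N.\tag{22}$$

For $z=(x,\xi)$, let $U_{z,R}$ be spanned by the functions $\psi_I(t)e^{2\pi ik\cdot t/h'}$, where $I\subseteq E$, $k\in\mathbb Z^d$ and $I\times\{k/h'\}\subset z+Q_{(1-\delta)R}$. These functions are orthogonal on the inner cubes, so they have a lower Riesz bound independent of $R$. Counting them gives, for large $R$,
$$\dim U_{z,R}\ge R^d\,\big|E\cap(x+[-R/2,R/2]^d)\big|-C\delta R^n.\tag{23}$$

Let $w\notin Q_R$. Then $z+w$ has distance at least $\delta|w|_\infty\ge\delta R/2$ either from all these cubes in time or from all these frequencies. In the first case, (1) follows from the Gaussian decay of $\varphi$. In the second, it follows from (22) and the Gaussian decay of $\widehat\varphi$. Let $\delta\to0$. ∎

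*Proof of Corollary II.2.* Part (a) follows from Theorem II.1 and Lemma I.4(b) with $E=\mathbb R^d$.

For (b), apply Theorem II.1 to an arbitrary $g_0$ and the Gaussians on $\alpha\mathbb Z^n$, with $\alpha>1$ close to one. Openness follows from (5).

For (c), use the functions $\psi_I(t)e^{2\pi ik\cdot t/h'}$ with $I\subseteq E'$, now formed from translates of one fixed smooth cutoff. They form a pulse system supported in $E'$, of lower density $(1-\delta)^dD^-(E')$. Take $\delta$ small and $g_0=0$.

For (d), keep the same number of points of $\Lambda$ in every square of a large grid. This gives a subset whose upper and lower densities agree and lie just below $\min\{D^-(\Lambda),1\}$. Do the same for $\mathrm M$. By [22], the Gaussians on both subsets are exponentially localized pulse systems.

Apply Theorem II.1, absorbing the discarded transmit pulses into $g_0$. The additional samples preserve the lower bound. The upper bound and openness follow from (5), since the Gaussians on $\mathrm M$ form a Bessel sequence. ∎

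### F. Proof of Theorem II.3

Fix small $\theta,\delta>0$, and center all cubes at an arbitrary point $z=(x,\xi)$. Landau's eigenvalue count [15] states that the time-frequency limiting operator for $Q_R$ and the spectrum $JS$ has $(|S|+o(1))R^n$ eigenvalues above any fixed level in $(0,1)$.

There is therefore a subspace $\mathcal X\subseteq OPW^2(S)$ of dimension $(|S|+o(1))R^n$ on which $\|F_H\|_{L^2(Q_R^c)}\le\theta\|F_H\|_2$. By (5),
$$\|V(Hg)\|_{L^2(Q_{(1+\delta)R}^c)}\le(C\theta+o(1))\|H\|_{HS},\qquad H\in\mathcal X.\tag{24}$$
These estimates are uniform in $z$.

(a) By (24) and Schur's test, the samples $\langle Hg,q_\mu\rangle$ with $\mu\notin Q_{(1+2\delta)R}$ have $\ell^2$ norm at most $(C\theta+o(1))\|H\|_{HS}$. For small $\theta$ and large $R$, the remaining samples must determine $H\in\mathcal X$. Hence
$$\#(\mathrm M\cap Q_{(1+2\delta)R})\ge(|S|-o(1))R^n.$$
Let $R\to\infty$ and then $\delta\to0$.

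(b) Put $X=\mathcal Xg$, which has the same dimension as $\mathcal X$. Let $Y\subset L^2(E^c)$ be the space in (23), constructed for the complement of $E$.

For $f\in X$ and $f'\in Y$, identification gives
$$\|f+f'\|\ge\|\chi_Ef\|\ge C^{-1}\|f\|.$$
It follows that $\|f\|+\|f'\|\le C\|f+f'\|$. By (24) and (1), the sum $X+Y$ is direct and $(C\theta+o(1))$-concentrated on $Q_{(1+\delta)R}$. Now (6) yields
$$|S|+R^{-d}\big|E^c\cap(x+[-R/2,R/2]^d)\big|\le1+C\delta+C\theta^2+o(1).$$
Letting $R\to\infty$ and then $\delta,\theta\to0$ proves $D^-(E)\ge|S|$.

(c) Choose an integer $t_0$ with $|t|_\infty\le t_0$ for all $(t,\nu)\in S$. Choose a large integer $L$ such that $uL$ and $vL$ are integers, and put
$$E=([0,uL]+L\mathbb Z)\times\mathbb R^{d-1},\qquad E'=([(1-v)L,L]+L\mathbb Z)\times\mathbb R^{d-1}.$$
If $g$ is supported in $E'$, then $Hg$ is supported in $E'+[-t_0,t_0]^d$. Up to a null set, the intersection of this set with $E$ is a grid set of density at most
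$$\max\{u+v-1,0\}+2t_0/L.$$
For large $L$ this is less than $|S|$, so identification would contradict (b). ∎

## IV. Conclusion

For compact spreading supports, localized pulse systems and the receivers of Lemma I.4, a condition on densities alone guarantees stable identification. With an unconstrained probe, the critical density of each such receiver is the measure of the spreading support. When the probe is constrained as well, the sharp general bound is $u+v-1$. With repeated probing, thickness in phase space characterizes the Bessel sequences of inputs that identify, for compact supports of any positive measure.

The results do not decide the case of equality in (2). The weights are obtained by an existence argument, and we give no explicit stability constants. It also remains open whether the exponential localization of a matched-filter receiver can be weakened to rapid polynomial decay.

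## References

[1] G. E. Pfander and D. Walnut, "Sampling and reconstruction of operators," *IEEE Trans. Inform. Theory* 62 (2016); arXiv:1503.00628.

[2] K. Gröchenig, *Foundations of Time-Frequency Analysis*, Birkhäuser, 2001.

[3] T. Kailath, "Measurements on time-variant communication channels," *IRE Trans. Inform. Theory* 8 (1962).

[4] P. A. Bello, "Measurement of random time-variant linear channels," *IEEE Trans. Inform. Theory* 15 (1969).

[5] W. Kozek and G. E. Pfander, "Identification of operators with bandlimited symbols," *SIAM J. Math. Anal.* 37 (2005).

[6] G. E. Pfander and D. Walnut, "Measurement of time-variant linear channels," *IEEE Trans. Inform. Theory* 52 (2006).

[7] G. E. Pfander, "Sampling of operators," *J. Fourier Anal. Appl.* 19 (2013).

[8] Y. M. Hong and G. E. Pfander, "Irregular and multi-channel sampling of operators," arXiv:0903.1082.

[9] F. Krahmer and G. E. Pfander, "Local sampling and approximation of operators with bandlimited Kohn–Nirenberg symbols," *Constr. Approx.* 39 (2014).

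[10] R. Heckel and H. Bölcskei, "Identification of sparse linear operators," arXiv:1209.5187.

[11] N. Grip, G. E. Pfander and P. Rashkov, "A time-frequency density criterion for operator identification," arXiv:1504.05730.

[12] V. Vlačić, C. Aubel and H. Bölcskei, "Beurling-type density criteria for system identification," arXiv:2101.09341.

[13] J. Chiu and L. Demanet, "Matrix probing and its conditioning," *SIAM J. Numer. Anal.* 50 (2012).

[14] F. Krahmer, S. Mendelson and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.* 67 (2014).

[15] H. J. Landau, "Necessary density conditions for sampling and interpolation of certain entire functions," *Acta Math.* 117 (1967).

[16] V. N. Logvinenko and Yu. F. Sereda, "Equivalent norms in spaces of entire functions of exponential type," *Teor. Funktsii Funktsional. Anal. i Prilozhen.* 20 (1974).

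[17] E. K. Narayanan and P. K. Ratnakumar, "Benedicks' theorem for the Heisenberg group," *Proc. Amer. Math. Soc.* 138 (2010).

[18] J. Qin, "Twisted convolution with conic support and the parabolic algebra," arXiv:2611.12631.

[19] M. R. Herman, "Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2," *Comment. Math. Helv.* 58 (1983).

[20] E. Sorets and T. Spencer, "Positive Lyapunov exponents for Schrödinger operators with quasi-periodic potentials," *Comm. Math. Phys.* 142 (1991).

[21] O. Kovrijkine, "Some results related to the Logvinenko–Sereda theorem," *Proc. Amer. Math. Soc.* 129 (2001).

[22] K. Seip and R. Wallstén, "Density theorems for sampling and interpolation in the Bargmann–Fock space II," *J. Reine Angew. Math.* 429 (1992).

[23] P. Lelong and L. Gruman, *Entire Functions of Several Complex Variables*, Springer, 1986.

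[24] N. Alon and J. H. Spencer, *The Probabilistic Method*, Wiley, Chapter 5.
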